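# Reposting Assignment in Near-Linear Time, with a Tight Lower Bound for Overlap Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reposting service assigns suppliers, who repost for a reward, to requesters, who pay for visibility. The gain from a pair depends on how their follower sets $\mathcal N_s$ and $\mathcal N_r$ overlap. The protocols of Gu et al. evaluate every pair, and the fastest of them guarantees half of the optimal welfare increase. In this paper, we determine how much welfare can be guaranteed from subquadratically many overlap queries. Discount each pair by the factor $|\mathcal N_s\setminus\mathcal N_r|/|\mathcal N_s\triangle\mathcal N_r|$. We design a randomized protocol that attains, in expectation and on every network, a $1-\varepsilon$ fraction of the best discounted welfare. For known click-through rates, valuations and costs of polylogarithmic precision, it runs in time near-linear in the follower lists. We then construct markets with $n$ participants on which beating this benchmark by a constant factor takes $\Omega(n^2)$ queries. In particular, suppose that requesters have at most $\rho$ times as many followers as suppliers. The supremum of the ratios attainable with $o(n^2)$ queries is exactly $1/(1+\rho)$ for $\rho\le1$, and $0$ for every $\rho>1$. Lastly, for protocols that read follower lists freely, we give conditional time lower bounds by reductions from the light bulb and Hitting Set problems.

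**CCS Concepts:** Theory of computation → Social networks; Approximation algorithms analysis.

**Additional Key Words and Phrases:** Social visibility, weighted matching, query complexity

## 1 Introduction

A creator who pays for a repost is paying for new readers. A supplier with a million followers is worth little to a requester whom those people already follow. Gu, Zheng, Liu, Xie and Lui [14] made this the basis of their model of reposting services. The visibility that supplier $s$ adds for requester $r$ is $|\mathcal N_s\setminus\mathcal N_r|$, and the best assignment is a maximum-weight matching.

Computing this assignment is the bottleneck of their protocols, and their learning protocol repeats it in every round after initialization. They therefore propose `GreedyAssign`, which has approximation ratio $1/2$ [14, Theorem 1]. It still builds the complete requester–supplier graph, so it takes quadratic time even on a sparse network. The algorithm of Duan and Pettie [12] raises the ratio to $1-\varepsilon$, but it also needs all the weights.

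For arbitrary weights this cost is unavoidable, since a single unexamined pair may carry all the welfare. Set differences have more structure. We ask *how much of the welfare can be secured without examining all pairs.*

The answer involves a quantity that is absent from the objective: the followers of the requester whom the supplier does not reach. Define

$$\lambda_{r,s}=\frac{|\mathcal N_s\setminus\mathcal N_r|}{|\mathcal N_s\setminus\mathcal N_r|+|\mathcal N_r\setminus\mathcal N_s|}.$$

If similar pairs exchange partners at random, at least about this fraction of their welfare survives, so sampling can find it. The remainder can be hidden in individual pairs. Our contributions are as follows.

- We design a randomized protocol that attains a $1-\varepsilon$ fraction of the best $\lambda$-discounted welfare on every network. For known inputs of polylogarithmic precision, it runs in near-linear time (Theorem 1).
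- We prove, unconditionally, that this discount is optimal for protocols that make $o(n^2)$ overlap queries (Theorem 2).
- We obtain a sharp threshold for query protocols. If suppliers have at least as many followers as requesters, near-linearly many queries give ratio $1/2-\varepsilon$. If requesters may have even one percent more followers, every constant ratio needs $\Omega(n^2)$ queries (Corollary 1).
- We give two reductions for protocols with unrestricted access. Beating the threshold in almost-linear time would solve the light bulb problem, at some constant noise rate, in almost-linear time (Theorem 3). When requesters may be larger, any constant ratio in truly subquadratic time would refute the Hitting Set conjecture (Theorem 4).

Section 2 states the model. Section 3 gives the protocol and Section 4 the lower bounds. Section 5 discusses earlier work, and Section 6 concludes. The proofs are in the appendix.

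## 2 Model and Problem Formulation

### 2.1 The Reposting Market

We use the model of [14]. There is a set $\mathcal R$ of requesters and a set $\mathcal S$ of suppliers, and a user in both is counted twice. Participant $i$ has follower set $\mathcal N_i$, of size $d_i$. We call followers *viewers*. Let $n=|\mathcal R|+|\mathcal S|$, and let $m=\sum_i d_i$ be the total length of the follower lists.

Requester $r$ has a click-through rate (CTR) $\theta_r$ and a valuation $v_r$. Supplier $s$ has a cost $c_s$. All three lie in $[0,1]$. Put

$$S_{r,s}=|\mathcal N_s\setminus\mathcal N_r|,\qquad \mu_{r,s}=\theta_r(v_r-c_s),\qquad e_{r,s}=\mu_{r,s}S_{r,s}.$$

A pair is *profitable* if $\mu_{r,s}>0$. An assignment is a matching $M\subseteq\mathcal R\times\mathcal S$. Its welfare increase, or *welfare* for short, is $W(M)=\sum_{(r,s)\in M}e_{r,s}$. The optimum is $W^*$.

**Definition 1 (Discounted Optimum).** Let $\Delta_{r,s}=|\mathcal N_s\triangle\mathcal N_r|$ and $\lambda_{r,s}=S_{r,s}/\Delta_{r,s}$, with $0/0=0$. The discounted optimum is

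$$H=\max_M\sum_{(r,s)\in M}\lambda_{r,s}\,e_{r,s}.$$

**Definition 2 ($\rho$-Bounded Market).** For $\rho>0$, a market is $\rho$-bounded if $d_r\le\rho d_s$ for every profitable pair.

The case $\rho\le1$ describes creators who buy reposts from accounts at least as large as their own. In that case every profitable pair satisfies

$$|\mathcal N_r\setminus\mathcal N_s|=d_r-|\mathcal N_r\cap\mathcal N_s|\le\rho\,(d_s-|\mathcal N_r\cap\mathcal N_s|)=\rho S_{r,s}.$$

Hence

$$H\ge W^*/(1+\rho)\qquad\text{for }\rho\le1.\tag{1}$$

### 2.2 Problem Formulation

A protocol receives $\boldsymbol\theta,\boldsymbol v,\boldsymbol c$ and the follower counts, and outputs a matching with welfare $W$. It may be randomized and adaptive. It has *ratio* $\alpha$ on a class of markets if $\mathbb E[W]\ge\alpha W^*$ on each of them. We consider two kinds of access to the network.

**List access.** The protocol reads the follower lists, and we measure its running time.

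**Query access.** An *overlap query* names two participants and returns their number of common followers. More generally, a query of *arity* $k$ names at most $k$ participants and returns the size of every cell in the Venn diagram of their follower sets. Both `OptAssign` and `GreedyAssign` of [14] are query protocols that make $|\mathcal R||\mathcal S|$ overlap queries.

### 2.3 Discussion on Model Assumptions

We assume that CTRs, valuations and costs are multiples of $2^{-B}$. Arithmetic on the inputs and drawing a uniform integer take unit time. The notation $\tilde O$ hides factors polynomial in $B$, $\log(n+m)$ and $1/\varepsilon$. These factors are large and we have not optimized them, so our results are asymptotic.

We study the assignment step with known inputs, as in the user-centric setting of [14]. The CTRs may be the optimistic estimates supplied by a learning protocol. We make no claim about truthfulness. All our lower bounds use $\theta_r=v_r=1$ and $c_s=0$, so the difficulty comes from the network alone.

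## 3 Assignment in Near-Linear Time

We first show that random exchanges of partners preserve the discounted welfare. We then turn this fact into a protocol.

### 3.1 Exchanging Partners

**Lemma 1.** *For any pairs $(r_1,s_1),\dots,(r_t,s_t)$,*

$$\frac1t\sum_{i,j=1}^tS_{r_i,s_j}\ \ge\ \frac{\big(\sum_iS_{r_i,s_i}\big)^2}{\sum_i\Delta_{r_i,s_i}}.$$

The left side is the expected visibility increase of a uniformly random matching among the same users. A protocol cannot apply the lemma directly, because it does not know which users a good assignment selects. These may be a few outliers in a large market. We therefore sample pairs so as to serve every valuable group at once.

### 3.2 The Shortlist Protocol

**Protocol design.** A *segment* is a pair of nonempty sets $I\subseteq\mathcal R$ and $J\subseteq\mathcal S$. A *layer* is a family of segments, no two of which share a participant. Let $\delta=1/\lceil9/\varepsilon\rceil$.

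**Lemma 2.** *In time $\tilde O(n)$ and without queries, one can construct $L=\tilde O(1)$ layers such that every profitable pair lies in $I\times J$ for some segment. In each segment:*

1. *all pairs are profitable, and their values $\mu_{r,s}$ are within a factor $(1+\delta)^2$ of each other;*
2. *the follower counts in $I$ are within a factor $2$ of each other, and so are those in $J$.*

In a segment, we draw pairs with probability proportional to a proxy $\hat S_{r,s}\ge S_{r,s}$. No pairs are drawn if the proxy is identically zero.

*List sampler.* For a viewer $u$, let $I_u$ be the requesters in $I$ that $u$ does not follow, and let $J_u$ be the suppliers in $J$ that $u$ follows. Draw $u$ with probability proportional to $|I_u||J_u|$, and then draw a uniform pair from $I_u\times J_u$. This realizes $\hat S_{r,s}=S_{r,s}$.

*Query sampler.* Choose one uniform pivot $(r_0,s_0)\in I\times J$ for the segment. Query its row and its column, and set

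$$\hat S_{r,s}=S_{r,s_0}+S_{r_0,s}+S_{r_0,s_0}+2d_{s_0}\mathbb I\{d_{r_0}>d_{s_0}\}.\tag{2}$$

**Protocol 1:** `ShortlistAssign`

1. Construct the layers of Lemma 2. Set $C=1+\lceil\log_{1+\delta}(m+1)\rceil$ and $\kappa=CL/\delta^3$.
2. For each segment $(I,J)$, add to the shortlist:
   - (a) a uniformly random matching of size $\min(|I|,|J|)$ between $I$ and $J$;
   - (b) $\kappa\max(|I|,|J|)$ independent draws from the sampler.
3. Compute $e_{r,s}$ for every shortlisted pair.
4. Return a $(1-\delta)$-approximate maximum-weight matching of the shortlist.

Step 4 uses the theorem of Duan and Pettie [12] that such a matching can be found in a graph with $E$ edges in time $O(E\delta^{-1}\log\delta^{-1})$.

**Protocol analysis.** The guarantee under query access has an additive term. It involves only pairs in which the requester is the larger account:

$$W^{\downarrow}=\max_M\sum_{(r,s)\in M:\ d_r>d_s}\mu_{r,s}\,d_s.$$

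This term is zero in every $1$-bounded market.

**Theorem 1.** *For every market and every $\varepsilon\in(0,1)$,* `ShortlistAssign` *runs in time $\tilde O(n+m)$.*

1. *With the list sampler, $\mathbb E[W]\ge(1-\varepsilon)H$.*
2. *With the query sampler, it makes $\tilde O(n)$ overlap queries, and $\mathbb E[W]\ge(1-\varepsilon)H-\varepsilon W^{\downarrow}$.*

**Remark.** By (1), both versions have ratio $(1-\varepsilon)/(1+\rho)$ on $\rho$-bounded markets with $\rho\le1$. For $\rho<1$ and small $\varepsilon$, this improves on `GreedyAssign` in ratio as well as in time, because `GreedyAssign` can lose half of the welfare even when requesters have no followers.

To see this, take two suppliers with one follower each and costs $0$ and $\xi$. Take two requesters with $(\theta,v)=(\xi,1)$ and $(1-\xi,\xi)$. Greedy obtains $\xi$, while the optimum for small $\xi$ is $2\xi(1-\xi)$. The proofs for this section are in Appendix A.

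## 4 Lower Bounds

We first describe a family of networks in which the discount is exactly what a protocol loses. We then use it under both kinds of access.

### 4.1 Signature Markets

Fix integers $q=2^w$, $0<a<q$ and $g\ge0$, and put $\lambda=a/q$. Let $\Lambda=\{0,\dots,a-1\}\subset\mathbb Z_q$.

**Definition 3 (Signature Market).** Each participant $i$ has a signature $\sigma_i\in\mathbb Z_q^D$. There is a viewer $(l,z)$ for each block $l\in[D]$ and each $z\in\mathbb Z_q$.

- This viewer follows supplier $s$ exactly when $z-\sigma_s(l)\in\Lambda$.
- It follows requester $r$ exactly when $z-\sigma_r(l)\notin\Lambda$.

Another $gD$ viewers follow every participant. All CTRs and valuations are $1$, and all costs are $0$.

Thus $d_s=(a+g)D$ and $d_r=(q-a+g)D$. Each block contributes at most $a$ to $S_{r,s}$. It contributes exactly $a$ if the two symbols agree, and $\lambda a$ on average if they are independent and uniform.

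### 4.2 Query Access

**Theorem 2.** *Fix $q,a,g$ as above and an arity $k\ge2$. For every $h\ge2$, there is a distribution over signature markets with $h$ requesters, $2h$ suppliers and polynomially many viewers that has the following properties.*

1. *Every market has $W^*=haD$ and $H=\lambda W^*$. Each pair of its optimal matching satisfies*
$$|\mathcal N_s\setminus\mathcal N_r|:|\mathcal N_r\setminus\mathcal N_s|:|\mathcal N_r\cap\mathcal N_s|=a:(q-a):g.$$
2. *Every protocol that makes $Q$ queries of arity $k$ in expectation satisfies*
$$\mathbb E[W]\le H+\Big(\frac{k^2Q}{2h^2}+\frac2h\Big)W^*.$$

**Remark.** The proportions $a:(q-a):g$ can approximate those of any Venn diagram of two sets. So no other continuous function of these proportions can improve on the discount $\lambda_{r,s}$. On these markets $W^{\downarrow}\le(1+g/a)W^*$, so Theorem 1(2) matches the bound. The proof is in Appendix B.

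Define

$$\alpha(\rho)=\begin{cases}1/(1+\rho),&0<\rho\le1,\\0,&\rho>1.\end{cases}$$

**Corollary 1.** *Fix $\rho,\varepsilon>0$. On $\rho$-bounded markets, ratio $\alpha(\rho)-\varepsilon$ is attainable with $\tilde O(n)$ overlap queries. Ratio $\alpha(\rho)+\varepsilon$ requires $\Omega(n^2)$ queries of any fixed arity.*

**Remark.** The jump at $\rho=1$ comes from common followers. Adding them changes no $S_{r,s}$, but it drives $d_r/d_s$ towards $1$. A bound $\rho>1$ therefore gives no protection. On general networks, the quadratic number of queries made by `GreedyAssign` is necessary for every constant ratio.

### 4.3 List Access

Theorem 2 does not cover protocols that, for example, hash the follower lists. For list access we prove two reductions. They give time lower bounds only if the source problems are hard.

In the *light bulb problem* [17, 19] with noise $\eta$, we are given two lists of $h$ binary vectors. The vectors are uniform and independent, except for one planted pair across the lists. In that pair, one vector is obtained from the other by flipping each bit independently with probability $\eta$. The task is to find the planted pair.

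**Theorem 3.** *Fix $\rho,\varepsilon>0$. Suppose that a protocol with list access has ratio $\alpha(\rho)+\varepsilon$ on $\rho$-bounded markets and runs in time $(n+m)^{1+o(1)}$. Then, for some constant $\eta>0$ and some dimension $O(\log h)$, the light bulb problem can be solved with probability at least $\varepsilon/8$ in time $h^{1+o(1)}$.*

**Remark.** We know of no such light bulb algorithm for any constant $\eta>0$. The methods based on bucketing [17] and on matrix multiplication [16] have exponents above $1$. The barrier sits at exactly the ratio that Theorem 1 approaches.

In the *Hitting Set problem*, we are given two lists $X,Y$ of $h$ binary vectors. We must decide whether every $x\in X$ is orthogonal, over the integers, to some $y\in Y$. The Hitting Set conjecture [3, 18] asserts that in dimension $\omega(\log h)$, no randomized algorithm takes time $h^{2-\Omega(1)}$.

**Theorem 4.** *Fix $\rho>1$ and $\varepsilon,\gamma\in(0,1)$. Suppose that a protocol with list access has ratio $\varepsilon$ on $\rho$-bounded markets and runs in time $O((n+m)^{2-\gamma})$. Then Hitting Set in dimension $\lceil\log^{3/4}h\rceil^2$ can be solved with high probability in time $h^{2-\gamma^2/2+o(1)}$.*

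**Remark.** The reduction produces sparse networks, with $m=n^{1+o(1)}$. Under the conjecture, the running time of `GreedyAssign` on such networks is therefore optimal up to a factor $n^{o(1)}$, even if we accept a far smaller constant ratio. Both proofs are in Appendix C.

## 5 Related Work

### 5.1 Application Aspect

**Visibility services.** Zheng, Xie and Lui [20] study the pricing of social visibility. Gu et al. [14] introduce the market used here, together with learning and incentive protocols. To our knowledge, no earlier work gives a near-linear-time approximation guarantee or a query lower bound for its assignment problem.

### 5.2 Methodology Aspect

**Metric matching and furthest neighbors.** When all audiences have the same size, $S_{r,s}$ is half the Hamming distance. A random perfect matching has ratio $1/2$ in a metric space [4], and ratio $1/3$ in the bipartite case [5]. For a single furthest neighbor in Hamming space, factor $2$ follows from the work of Goel, Indyk and Varadarajan [13]. Recent work [6] studies approximate diameter and orthogonal vectors.

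These are the closest precedents for the constant $1/2$. They concern a single pair, or a perfect matching without vertex multipliers. Theorem 1 must also choose whom to serve, under arbitrary CTRs, valuations, costs and audience sizes. Beretta and Rubinstein [8] estimate the cost of a matching with subquadratically many queries. Theorem 2 concerns producing the matching explicitly.

**Sampling.** Our protocol combines Lemma 1 with established tools. The price segments form a one-dimensional well-separated decomposition [9]. The list sampler is the matrix-product sampler of Cohen and Lewis [11], applied to complemented lists. The query sampler adapts the random pivot of Indyk, Vakilian, Wagner and Woodruff [15]. Sampling a fractional matching to obtain a sparse graph is standard; see [7].

**Fine-grained hardness.** Approximating a single maximum inner product is hard under the Orthogonal Vectors conjecture [2, 10]. This does not directly apply to matchings, where one pair may contribute a negligible share. Rohatgi [18] derives hardness of $1+o(1)$ approximations to earth mover matchings from Hitting Set. Theorem 4 combines his deletion and iteration argument with the Aaronson–Wigderson protocol [1], used as in [2]. For our objective, this rules out every constant ratio under the same conjecture.

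## 6 Conclusion and Future Work

We identified the welfare that a reposting service can guarantee without querying a constant fraction of all pairs. In the worst case, each pair contributes the fraction $|\mathcal N_s\setminus\mathcal N_r|/|\mathcal N_s\triangle\mathcal N_r|$ of its value. With list access, a random shortlist comes within $1-\varepsilon$ of this benchmark in near-linear time. Our query lower bound is unconditional, while our time lower bounds are conditional. The shortlist depends on the reported valuations and costs, and it remains open whether a truthful protocol can reach the same threshold in near-linear time.

## Appendix A: Proofs for Section 3

### Proof of Lemma 1

Fix a viewer $u$. Let $x_u$ be the fraction of indices $i$ for which $u$ follows $s_i$ but not $r_i$. Let $y_u$ be the fraction for which it follows $r_i$ but not $s_i$. Let $p_1$ and $p_0$ be the fractions for which it follows both and neither.

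Suppose that $x_u+y_u>0$. The fraction of index pairs $(i,j)$ with $u\in\mathcal N_{s_j}\setminus\mathcal N_{r_i}$ is

$$(x_u+p_1)(x_u+p_0)\ge x_u(x_u+p_0+p_1)=x_u(1-y_u)\ge\frac{x_u^2}{x_u+y_u}.$$

The last step uses $y_u\le y_u/(x_u+y_u)$. Summing over these viewers and applying Cauchy–Schwarz gives

$$\frac1{t^2}\sum_{i,j}S_{r_i,s_j}\ge\frac{(\sum_ux_u)^2}{\sum_u(x_u+y_u)}.$$

Now substitute $\sum_ux_u=\frac1t\sum_iS_{r_i,s_i}$ and $\sum_u(x_u+y_u)=\frac1t\sum_i\Delta_{r_i,s_i}$. If there is no such viewer, the right side of the lemma is zero. ∎

### Proof of Lemma 2

Classify positive CTRs by powers of $1+\delta$. Classify follower counts by powers of $2$, with a separate class for zero. A layer is specified by:

- a CTR class, and a follower-count class for each side;
- an integer scale $0\le j\le B+\log_2(8/\delta)$;
- an integer offset $4/\delta\le o\le8/\delta$.

There are $\tilde O(1)$ choices. For each integer $z$, let $J$ contain the suppliers of the chosen class with $\lfloor2^jc_s\rfloor=z$. Let $I$ contain the requesters of the chosen classes with $\lfloor2^jv_r\rfloor=z+o$. Keep $(I,J)$ if both sets are nonempty. These segments are disjoint and can be found by sorting.

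Within a segment, $o-1<2^j(v_r-c_s)<o+1$. Since $(o+1)/(o-1)\le1+\delta$, property 1 follows. Property 2 holds by construction.

A profitable pair has $2^{-B}\le v_r-c_s\le1$. Some permitted $j$ therefore puts $2^j(v_r-c_s)$ in $[4/\delta,8/\delta)$. For this $j$, the integer $\lfloor2^jv_r\rfloor-\lfloor2^jc_s\rfloor$ is a permitted offset, so the pair is covered. ∎

### Proof of Theorem 1

For a segment $b=(I,J)$, write

$$n_b=\max(|I|,|J|),\quad \mu_b=\min_{I\times J}\mu_{r,s},\quad Z_b=\sum_{I\times J}S_{r,s},\quad \hat Z_b=\sum_{I\times J}\hat S_{r,s}.$$

Let $V$ be the maximum weight of a matching in the shortlist. Put $\Gamma=0$ for the list sampler and $\Gamma=W^{\downarrow}$ for the query sampler.

**Step 1: the proxies are valid and not too large.** We check that (2) is at least $S_{r,s}$. We always have

$$\mathcal N_s\setminus\mathcal N_r\subseteq(\mathcal N_s\setminus\mathcal N_{r_0})\cup(\mathcal N_{r_0}\setminus\mathcal N_{s_0})\cup(\mathcal N_{s_0}\setminus\mathcal N_r).$$

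If $d_{r_0}\le d_{s_0}$, the middle set has size at most $S_{r_0,s_0}$, which gives the claim. Otherwise we use $S_{r,s}\le d_s\le2d_{s_0}$. Averaging (2) over the pivot gives

$$\mathbb E[\hat Z_b]=3Z_b+2\sum_{(r,s)\in I\times J:\ d_r>d_s}d_s.$$

For the list sampler, $\hat Z_b=Z_b$.

The random matching in Step 2(a) of the protocol contains each pair of $b$ with probability $1/n_b$. Within one layer, the union of these matchings is a matching. Summing over the segments of that layer, we get

$$\sum_b\frac{\mu_bZ_b}{n_b}\le\mathbb E[V],\qquad \sum_b\frac{\mu_b}{n_b}\sum_{(r,s)\in I\times J:\ d_r>d_s}d_s\le W^{\downarrow}.$$

Summing over all layers gives, for either sampler,

$$\mathbb E\Big[\sum_b\frac{\mu_b\hat Z_b}{n_b}\Big]\le L\,(3\,\mathbb E[V]+2\Gamma).\tag{3}$$

**Step 2: a spread-out fractional matching.** Let $M$ attain $H$ using only pairs with $e_{r,s}>0$. Assign each of its pairs to one segment that contains it. Split the pairs assigned to a segment into *groups* in which $\lambda_{r,s}$ varies by a factor at most $1+\delta$. Since $1/m\le\lambda_{r,s}\le1$, at most $C$ groups per segment suffice.

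Consider a group of $t$ pairs in segment $b$, with requesters $P$ and suppliers $P'$. Over the group, $\sum S_{r,s}/\sum\Delta_{r,s}$ is at least the smallest $\lambda_{r,s}$. Lemmas 1 and 2 then give

$$\frac{\mu_b}t\sum_{P\times P'}S_{r,s}\ \ge\ (1+\delta)^{-3}\sum_{(r,s)\text{ in the group}}\lambda_{r,s}e_{r,s}.\tag{4}$$

Condition on the pivots. Let $f_{r,s}=\kappa n_b\hat S_{r,s}/\hat Z_b$ be the expected number of times that segment $b$ draws $(r,s)\in P\times P'$. Set $x_{r,s}=1/t$ if $f_{r,s}\ge1/(\delta^2t)$, and set all other entries of $x$ to zero. Different groups share no participant, so $x$ is a fractional matching.

A pair of $P\times P'$ with $x_{r,s}=0$ has $S_{r,s}\le\hat S_{r,s}<\hat Z_b/(\delta^2t\kappa n_b)$. There are at most $t^2$ such pairs. Together they contribute at most $\mu_b\hat Z_b/(\delta^2\kappa n_b)$ to the left side of (4). We sum over the groups, and use (3) and $\kappa=CL/\delta^3$, to obtain

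$$\mathbb E\Big[\sum x_{r,s}e_{r,s}\Big]\ge(1-3\delta)H-\delta\,(3\,\mathbb E[V]+2\Gamma).\tag{5}$$

**Step 3: the shortlist supports almost all of $x$.** Keep the pivots fixed. Whenever a segment draws a pair with $x_{r,s}>0$ from one of its own groups, place mass $x_{r,s}/f_{r,s}\le\delta^2$ on that pair. The total mass $y_{r,s}$ has mean $x_{r,s}$.

Let $\ell_i$ be the total mass at participant $i$. It is a sum of independent terms in $[0,\delta^2]$, and its mean is at most $1$. Its variance is therefore at most $\delta^2$. Both bounds remain true when one term is omitted. Every random variable satisfies $\mathbb E(X-\mathbb EX)_+\le\frac12\sqrt{\operatorname{Var}X}$. Hence, conditional on the outcome of any single draw,

$$\mathbb E[(\ell_i-1)_+]\le\delta^2+\delta/2\le\delta.$$

Put $y'_{r,s}=y_{r,s}/\max(1,\ell_r,\ell_s)$. This is a fractional matching supported on the shortlist, and

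$$y'_{r,s}\ge y_{r,s}\big(1-(\ell_r-1)_+-(\ell_s-1)_+\big).$$

Applying the conditional bound to each draw gives $\mathbb E[y'_{r,s}]\ge(1-2\delta)x_{r,s}$. The bipartite matching polytope is integral, so $V\ge\sum y'_{r,s}e_{r,s}$. Averaging over the pivots and using (5),

$$\mathbb E[V]\ge(1-5\delta)H-3\delta\,\mathbb E[V]-2\delta\Gamma.$$

Thus $\mathbb E[V]\ge(1-8\delta)H-2\delta\Gamma$. Since $W\ge(1-\delta)V$, we get $\mathbb E[W]\ge(1-9\delta)H-2\delta\Gamma$. Both welfare bounds follow from $9\delta\le\varepsilon$.

**Step 4: queries and time.** Segment $b$ evaluates $O(\kappa n_b)$ overlaps, including those for its pivot. As $\sum_bn_b\le Ln$, the total is $\tilde O(n)$.

With sorted lists, one overlap takes time $\tilde O(1+\min(d_r,d_s))$. Property 2 of Lemma 2, applied to the larger side of the segment, gives

$$n_b\min(d_r,d_s)\le2\sum_{i\in I\cup J}d_i.$$

So all the overlaps of a layer take time $\tilde O(n+m)$.

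For the list sampler, invert the follower lists of the segment. This gives $J_u$ and the sorted complement of $I_u$ in $I$, for every viewer with $J_u\ne\emptyset$. A viewer, and then a uniform element of $I_u$, can each be drawn by binary search. For the query sampler, (2) is a function of $r$ plus a function of $s$. The distribution is then a mixture of two product distributions, which can be sampled from prefix sums. Finally, the shortlist has $\tilde O(n)$ edges, so computing the matching takes time $\tilde O(n)$. ∎

## Appendix B: Proofs for Query Access

### Proof of Theorem 2

Let $\mathbb F$ be the smallest field of characteristic $2$ with at least $\max(2h,q)$ elements. Give the suppliers distinct labels in $\mathbb F$. Choose a uniformly random injection $\pi:\mathcal R\to\mathcal S$, and give requester $r$ the label of $\pi(r)$.

Index the blocks by the $D=|\mathbb F|^k$ polynomials $f$ of degree less than $k$. In block $f$, the symbol of label $z$ consists of the first $w$ bits of $f(z)$, read as an element of $\mathbb Z_q$. Over a uniform block, the symbols of any $k$ or fewer distinct labels are independent and uniform.

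Hence $S_{r,\pi(r)}=aD$, and $S_{r,s}=\lambda aD$ for all other pairs. The optimal matching is $\pi$, and its pairs have the stated proportions. They have discounted weight $\lambda aD$, and no pair has more. This proves part 1.

Say that $(r,s)$ is *tested* if $r$ and $s$ occur in the same query or are matched in the output. By the independence above, the answer to a query depends on $\pi$ only through which of its tested pairs belong to $\pi$. Let $T_r$ be the number of suppliers tested with $r$. A query tests at most $k^2/4$ pairs, so

$$\sum_r\mathbb E[T_r]\le k^2Q/4+h.$$

Fix $r$, the protocol's coins, and $\pi(r')$ for all $r'\ne r$. Then $\pi(r)$ is uniform over $h+1$ candidates. Until $(r,\pi(r))$ is tested, the execution does not depend on $\pi(r)$. The candidates are therefore tested along a fixed list, of some length $j\le h+1$.

The partner is tested with probability $j/(h+1)$. If it is the $i$th candidate on the list, then $T_r\ge i$. If it is not on the list, then $T_r\ge j$. So the conditional mean of $T_r$ is at least $j/2$. Removing the conditioning,

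$$\Pr[(r,\pi(r))\text{ is tested}]\le\frac{2\,\mathbb E[T_r]}{h+1}.$$

The number $F$ of output pairs that belong to $\pi$ thus satisfies $\mathbb E[F]\le k^2Q/(2h)+2$. Since $W\le(\lambda h+F)aD$, part 2 follows. ∎

### Proof of Corollary 1

For $\rho\le1$, the upper bound is Theorem 1(2) together with (1). For $\rho>1$ it is vacuous.

For the lower bound, choose a dyadic $\lambda=a/q\in(0,1)$ with $\alpha(\rho)\le\lambda\le\alpha(\rho)+\varepsilon/2$. Take $g=0$ if $\rho\le1$, and $g=\lceil q/(\rho-1)\rceil$ otherwise. In both cases $q-a+g\le\rho(a+g)$, so the signature markets are $\rho$-bounded. For $h\ge8/\varepsilon$, Theorem 2 forces $Q\ge\varepsilon h^2/(2k^2)$, where $n=3h$. ∎

## Appendix C: Proofs for List Access

### Proof of Theorem 3

Choose $q=2^w$, $a$ and $g$ as in the proof of Corollary 1. Put $\tau=\varepsilon/16$ and $\eta=\tau/w$. The protocol has ratio at least $\lambda+8\tau$ on these signature markets. In particular, $\lambda+8\tau\le1$.

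Given a light bulb instance, generate $K=\lceil h/\tau\rceil$ fresh, independent planted pairs with noise $\eta$. Add them to the lists, which now have length $h'=h+K$, and shuffle each list uniformly. Take the dimension to be $wD$, where $D=\lceil3\ln h'/(2\tau^2)\rceil$. Read each vector as a signature in $\mathbb Z_q^D$. The first list gives the requesters and the second the suppliers. This market has $n+m=O(h\log h)$.

For each pair, $S_{r,s}/(aD)$ is an average of $D$ independent variables in $[0,1]$. Its mean is $\lambda$ for an unplanted pair, and at least $1-w\eta=1-\tau$ for a planted pair. Call the instance *good* if this average is at most $\lambda+\tau$ for every unplanted pair and at least $1-2\tau$ for every planted pair. By Hoeffding's inequality and a union bound, the instance fails to be good with probability at most $1/h'\le\tau$.

The planted pairs form a matching of size $K+1\ge(1-\tau)h'$. Hence $\mathbb E[W^*]\ge(1-2\tau)h'aD$. Let $F$ be the number of planted pairs in the protocol's output. Then

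$$(\lambda+8\tau)(1-2\tau)\le\frac{\mathbb E[W]}{h'aD}\le\lambda+2\tau+\frac{\mathbb E[F]}{h'},$$

so $\mathbb E[F]\ge4\tau h'$.

The $K+1$ planted pairs are independent and identically distributed, and their positions are shuffled. The original one is therefore output with probability $\mathbb E[F]/(K+1)\ge4\tau$.

Among the output pairs that consist of two original vectors, return the one with the largest $S_{r,s}$. Since $1-2\tau>\lambda+\tau$, this is correct whenever the instance is good and the original planted pair is output. That event has probability at least $3\tau\ge\varepsilon/8$. The total time is $h^{1+o(1)}$. ∎

### Proof of Theorem 4

Let $\ell=\lceil\log^{3/4}h\rceil$ and $K=\lceil h^{\gamma/2}\rceil$, with $h$ large. We delete a vector from $X$ only after finding a vector of $Y$ orthogonal to it. We answer "yes" exactly when $X$ becomes empty, so a "yes" answer is always correct.

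**Step 1: popular partners.** Process the vectors $y\in Y$ in turn. Estimate the number of remaining vectors orthogonal to $y$ from $\lceil12(h/K)\ln h\rceil$ fresh uniform samples of the original list $X$. If the estimate is at least $K$, scan $X$ and delete all vectors orthogonal to $y$.

By Chernoff bounds, with high probability every scan deletes at least $K/2$ vectors, and every unscanned $y$ is orthogonal to at most $2K$ remaining vectors. We condition on this event. The step then takes time $h^{2+o(1)}/K$.

**Step 2: the market.** Take a prime $p$ with $\ell^2<p\le2\ell^2$. Arrange each vector $x$ as an $\ell\times\ell$ array. Let $x_j(\cdot)$ be the polynomial over $\mathbb F_p$, of degree less than $\ell$, whose values at $1,\dots,\ell$ form row $j$. Put $\Phi_{x,y}=\sum_jx_jy_j$. Since $p>\ell$, the vectors $x$ and $y$ are orthogonal exactly when $\Phi_{x,y}$ vanishes at $1,\dots,\ell$.

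The viewers are the pairs $(z,\beta)\in\mathbb F_p\times\mathbb F_p^\ell$. The participants are as follows.

- Each remaining $x$ is a requester. It is followed by every viewer except the $p$ viewers $(z,(x_j(z))_j)$.
- Take each $y\in Y$ and each polynomial $\Phi$ of degree at most $2\ell-2$ that vanishes at $1,\dots,\ell$. There are $2K$ copies of a supplier $(y,\Phi)$. Its followers are the viewers with $\sum_j\beta_jy_j(z)=\Phi(z)$.

Add $\lceil p^{\ell+1}/(\rho-1)\rceil$ viewers who follow everyone. This makes the market $\rho$-bounded. Set all CTRs and valuations to $1$ and all costs to $0$. Since $p^{O(\ell)}=h^{o(1)}$, the market has size $h^{1+\gamma/2+o(1)}$ and can be built within the same time bound.

The weight between $x$ and $(y,\Phi)$ is the number of $z$ with $\Phi_{x,y}(z)=\Phi(z)$. It equals $p$ if $\Phi=\Phi_{x,y}$, in which case $x$ and $y$ are orthogonal. Otherwise it is at most $2\ell-2$.

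**Step 3: iteration.** Suppose that every remaining $x$ has an orthogonal $y$. By Step 1, each $y$ is needed at most $2K$ times. So each requester can receive its own copy of a supplier $(y,\Phi_{x,y})$, and $W^*=p|X|$.

Run the protocol, and let $F$ count the output pairs of weight $p$. Then $W\le pF+2\ell|X|$, so

$$\mathbb E[F]\ge(\varepsilon-2/\ell)|X|\ge\varepsilon|X|/2.$$

Delete the requesters in these pairs and repeat. After $\lceil(4/\varepsilon)\ln h\rceil$ repetitions, the expected number of remaining vectors is at most $1/h$. On a "yes" instance, $X$ therefore becomes empty with high probability.

The total time is

$$h^{2-\gamma/2+o(1)}+h^{(1+\gamma/2)(2-\gamma)+o(1)}=h^{2-\gamma^2/2+o(1)}.\qquad∎$$
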